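\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\isdef}{\stackrel{\triangle}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Sign-only Stabilization of a Bicopter: A Periodic Controller\\ and an Obstruction for Smooth Time-invariant Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how well a bicopter can be stabilized at hover when its mass $m$ and inertia $J$ are known only to be positive.
The model has a real-valued roll angle and unconstrained inputs.
We show that a smooth time-invariant controller of any finite order that regulates the position for every inertia, from every initial state, cannot have an exponentially stable hover equilibrium for even one vehicle.
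Periodic gains remove this obstruction.
We construct one smooth periodic controller, with four states, positive thrust, and no inertia estimate, that makes an equilibrium of the complete closed loop uniformly globally asymptotically stable and locally exponentially stable for all $m,J>0$.
Its local decay rate is at least $c/(1+J)$, with $c$ independent of $m$ and $J$.
No smooth periodic controller improves on the order $1/J$ as $J\to\infty$, and none makes a hover equilibrium exponentially stable for all nonzero moment gains of both signs.
\end{abstract}

\noindent\textbf{keywords:} bicopter, adaptive control, periodic control, gain margin, Hopf bifurcation.

\section{Introduction}

Multicopters often carry payloads that change their mass and inertia by unknown amounts.
Both parameters multiply the control inputs, and thus a fixed controller for all payloads must tolerate a wide range of loop gains.

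With known parameters, saturation designs stabilize the planar vehicle globally \cite{teel1996}, and such designs tolerate uncertain gains within known bounds \cite{marconi2000}.
Integral action compensates for an unknown mass \cite{roza2014}.
Recent adaptive designs for unknown mass and inertia provide local regulation without excitation \cite{harandi2026}, or local exponential stability once sufficiently exciting data have been recorded \cite{thapa2026}.

Portella Delgado and Goel \cite{portella2024} proposed an adaptive backstepping controller for a bicopter that uses only the signs of the mass and the inertia.
It is time-invariant and has six states, two from a dynamic extension of the thrust and four from parameter estimates.
Their stability analysis treats a constant set point, assumes that the thrust never vanishes, and gives no convergence rate.
The estimates need not approach the true parameters.
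It is natural to ask whether the same prior information allows a globally attracting, exponentially stable equilibrium of the complete closed loop.
Near such an equilibrium, small disturbances cannot make the controller state drift.

This paper answers the question for smooth finite-order controllers that are time-invariant or periodic.
For time-invariant controllers, the answer is negative.
Exponential stability for a single vehicle forces sustained position oscillations for some vehicles with larger inertia (Theorem~\ref{thm:ti}).
For periodic controllers, the answer is positive, with four states and a thrust that is always positive (Theorem~\ref{thm:main}).
The resulting decay rate has the best possible order as $J\to\infty$ (Theorem~\ref{thm:rate}), and the sign of the moment gain is indispensable (Theorem~\ref{thm:sign}).

Periodic feedback and generalized hold functions are known to give arbitrarily large gain margins \cite{khargonekar1985,kabamba1987,yang1994}.
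The idea of probing the plant so that it generates powers of its own unknown gain appears in \cite{miller2003}.
In these works, the controller is designed for a prescribed compact range of gains.
Here the range is $(0,\infty)$, the plant is nonlinear, and the result is global.
The new ingredient is a moment pulse shaped by a Legendre polynomial of degree $j$, whose effect on the angular velocity has a fixed sign and has order $(1+J)^{-j-1}$ uniformly in $J$.
These pulses supply the gain hierarchy needed by the saturation and asymptotic-gain arguments of Teel \cite{teel1992,teel1996}.

Section~\ref{sec:problem} specifies the model and the controller class.
Section~\ref{sec:control} constructs the periodic controller and proves its stability.
Section~\ref{sec:lower} proves the three negative results, and Section~\ref{sec:conclusions} lists the questions that remain open.

\section{Problem formulation}
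\label{sec:problem}

The equations of motion of the bicopter in \cite{portella2024}, before dynamic extension, are
\begin{align}
  m\ddot r_1=-F\sin\phi,\qquad
  m\ddot r_2=F\cos\phi-mg,\qquad
  \dot\phi=\omega,\qquad
  \dot\omega=\theta M,
  \label{eq:plant}
\end{align}
where $\theta\isdef J^{-1}$ is the moment gain.
Here $(r_1,r_2)$ is the position relative to a constant set point, $\phi\in\R$ is the roll angle, and the inputs are the thrust $F$ and the moment $M$.
The constant $g>0$ is known, and the state $x\isdef(r_1,r_2,\dot r_1,\dot r_2,\phi,\omega)\in\R^6$ is measured.
Units are fixed throughout.

A \emph{controller} is a system
\begin{align}
  \dot\eta=f_{\rm c}(t,x,\eta),\qquad F=F_{\rm c}(t,x,\eta),\qquad M=M_{\rm c}(t,x,\eta),
  \label{eq:class}
\end{align}
where $\eta\in\R^q$ and the three functions are smooth ($C^\infty$), $T$-periodic in $t$, and independent of $m$ and $J$.
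It is \emph{time-invariant} if the functions do not depend on $t$.

A \emph{hover equilibrium} is a constant solution $(x,\eta)=(0,\eta_*)$ of \eqref{eq:plant}, \eqref{eq:class}.
Along it, $F=mg$ and $M=0$.
For fixed $m$, it is therefore an equilibrium for every value of $\theta$.
The linearization about it is
\begin{align}
  \dot\xi=\big(A_0(t)+\theta\, b\,h(t)^{\rm T}\big)\xi,\qquad b^{\rm T}A_0(t)=0,
  \label{eq:lin}
\end{align}
where $b$ is the unit vector of the coordinate $\omega$, $h$ is the gradient of $M_{\rm c}$, and $A_0,h$ do not depend on $\theta$.
Let $\Pi(\theta)$ be the transition matrix of \eqref{eq:lin} over $[0,T]$, and define the \emph{decay rate}
\begin{align}
  \alpha(J)\isdef-T^{-1}\ln\operatorname{spr}\Pi(J^{-1}),
\end{align}
where $\operatorname{spr}$ is the spectral radius.
Exponential stability always means local exponential stability of the complete state $(x,\eta)$.
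It holds if and only if $\alpha(J)>0$ \cite[Theorem 4.15]{khalil2002}.

The objective is one controller that, for all $m,J>0$, has a hover equilibrium that is both globally asymptotically stable and exponentially stable.

\section{Periodic Control}
\label{sec:control}

This section constructs a controller with period $T=1$ and state $\eta=(\eta_0,\eta_1,\eta_2,\eta_3)$.
Fix a smooth odd function $\sigma\colon\R\to[-1,1]$ such that $0\le\sigma'\le1$ and $\sigma(s)=s$ for $|s|\le1/2$.
Note that
\begin{align}
  \min\{2,|s|\}\le4|\sigma(s)|.
  \label{eq:sat}
\end{align}

\subsection{Altitude stabilization}

Define $z_1\isdef r_2/g$, $z_2\isdef\dot r_2/g$, and
\begin{align*}
  s_1\isdef\tfrac13\sigma(z_1+z_2),\qquad
  s_2\isdef\tfrac13\sigma(z_2),\qquad
  \rho\isdef1-s_1-s_2\in[\tfrac13,\tfrac53].
\end{align*}
Consider the function
\begin{align}
  V_1\isdef\frac12z_2^2+\frac13\int_0^{z_1+z_2}\sigma(s)\,ds
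\end{align}
and the thrust law
\begin{align}
  F=\frac{e^{\eta_0}\rho}{\cos\sigma(\phi)},\qquad
  \dot\eta_0=-\frac{\rho\,(z_2+s_1)}{1+V_1}.
  \label{eq:F}
\end{align}
Since $\cos\sigma(\phi)\ge\cos1$, the thrust is smooth and positive everywhere.
Also, $\dot\eta_0$ is bounded.
The exponential parameterization of a positive unknown is a known device; see, for example, \cite{trailer2026}.

Let $z_3\isdef\eta_0-\ln(mg)$ and $z\isdef(z_1,z_2,z_3)$.
Whenever $|\phi|\le1/2$,
\begin{align}
  \dot z_1=z_2,\qquad
  \dot z_2=e^{z_3}\rho-1,\qquad
  \dot z_3=-\frac{\rho\,(z_2+s_1)}{1+V_1}.
  \label{eq:z}
\end{align}
This system is autonomous and contains neither $m$ nor $J$.

\begin{lemma}\label{lem:alt}
The origin of \eqref{eq:z} is globally asymptotically stable and locally exponentially stable.
\end{lemma}

\begin{proof}
Writing $\dot z_2=-s_1-s_2+(e^{z_3}-1)\rho$ yields
\[
  \dot V_1=-(s_1^2+s_1s_2+z_2s_2)+(e^{z_3}-1)\rho\,(z_2+s_1).
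\]
The function $V_2\isdef\ln(1+V_1)+e^{z_3}-z_3-1$ is positive definite and radially unbounded.
Since $z_2s_2\ge s_2^2$,
\[
  \dot V_2=-\frac{s_1^2+s_1s_2+z_2s_2}{1+V_1}\le-\frac{s_1^2+s_2^2}{2(1+V_1)}.
\]
A solution with $\dot V_2\equiv0$ has $z_1\equiv z_2\equiv0$ and hence $z_3\equiv0$.
LaSalle's principle gives the first claim.
The eigenvalues of the linearization are the roots of $3s^3+2s^2+5s+1$, which is Hurwitz.
\end{proof}

\subsection{Moment law}

Define $y_0\isdef\omega$, $y_1\isdef\phi$, $y_2\isdef-\dot r_1/g$, and $y_3\isdef-r_1/g$.
Whenever $|\phi|\le1/2$,
\begin{align}
  \dot y_3=y_2,\qquad \dot y_2=(1+\dot z_2)\tan y_1,\qquad \dot y_1=y_0,\qquad \dot y_0=\theta M.
  \label{eq:chain}
\end{align}
For large $J$, a low-gain design with unit damping on $y_0$ would give $y_j$ a weight of order $J^{-j}$.
These weights are unavailable to the controller.
Instead, we shape the moment so that the vehicle applies them itself.

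For $j=1,2,3$, define the shifted Legendre polynomials and their integrals
\begin{align}
  P_j(\tau)\isdef\frac1{j!}\frac{d^j}{d\tau^j}(\tau^2-\tau)^j,\qquad
  Q_j(\tau)\isdef\int_0^\tau P_j(s)\,ds.
  \label{eq:P}
\end{align}
Recall that $|P_j|\le1$ on $[0,1]$.

Call $K\colon\R\to[0,1]$ a \emph{symmetric step} if it is smooth and nondecreasing, vanishes on $(-\infty,0]$, and satisfies $K(1-s)=1-K(s)$.
Fix a symmetric step such that
\begin{align}
  \int_0^1Q_3(K(s))\,ds=0.
  \label{eq:K}
\end{align}
To see that one exists, note that $Q_3(\tau)=\tau(1-\tau)\big(5\tau(1-\tau)-1\big)$ is positive at $0.5$ and negative at $0.1$ and $0.9$.
The integral is thus positive for a step that equals $0.5$ on nearly all of $[0,1]$, and negative for a step that equals $0.1$ or $0.9$ on nearly all of $[0,1]$.
By continuity, some convex combination of these two steps satisfies \eqref{eq:K}.

Let $0<\eps<1/2$ and, for $t\in[0,1]$, define
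\begin{align}
  \tau(t)\isdef K\Big(\frac{t-1+\eps}{\eps}\Big),\qquad
  k_0(t)\isdef\dot\tau(t),\qquad
  k_j(t)\isdef\dot\tau(t)P_j(\tau(t)).
\end{align}
The gains $k_0,\dots,k_3$ vanish on $[0,1-\eps]$ and vanish to all orders at $t=1$.
They therefore extend to smooth $1$-periodic functions.
Let $\chi\ge0$ be a smooth $1$-periodic function that vanishes on $[1/2,1]$ and satisfies $\int_0^1\chi\,dt=\ln2$.

The moment law is
\begin{align}
  M&=-k_0(t)\,\omega-\sum_{j=1}^3k_j(t)\,\eta_j,
  \label{eq:M}\\
  \dot\eta_j&=\chi(t)\big(\delta_j\sigma(y_j)-\eta_j\big),\qquad j=1,2,3,
  \label{eq:eta}
\end{align}
where $(\delta_1,\delta_2,\delta_3)\isdef(\eps,\eps^3,\eps^6)$.
In the first half of each period, the moment is zero and the states $\eta_j$ record the saturated measurements.
These states are then held constant while a pulse of length $\eps$ is applied.

\subsection{Pulse response}

In the rest of this section, $O(a)$ denotes a quantity whose magnitude is at most $Ca$, where \emph{$C$ is independent of $m$, $J$, $\eps$, time, and the solution}.
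For positive quantities, $a\asymp a'$ means that $a=O(a')$ and $a'=O(a)$.
We take $\eps$ small enough to satisfy finitely many inequalities of the form $C\sqrt\eps\le1$.
This restriction does not depend on $m$ or $J$.

Define
\begin{align}
  \beta\isdef1-e^{-\theta}\in\Big[\frac1{1+J},1\Big),\qquad
  R_j(\tau)\isdef\theta\int_0^\tau e^{-\theta(\tau-s)}P_j(s)\,ds.
\end{align}
For an integer $n$ and $t\in[0,1]$, solving $\dot\omega=\theta M$ with \eqref{eq:M} yields
\begin{align}
  \omega(n+t)=e^{-\theta\tau(t)}\omega(n)-\sum_{j=1}^3R_j(\tau(t))\,\eta_j(n+1).
  \label{eq:omega}
\end{align}

\begin{lemma}\label{lem:pulse}
For all $\theta>0$ and $j=1,2,3$, we have $|R_j|\le\beta$ on $[0,1]$, and
\begin{gather}
  R_j(1)=\kappa_j\beta^{j+1}\quad\text{with}\quad\kappa_j\asymp1,
  \label{eq:kappa}\\
  \int_0^1R_j(K(s))\,ds=O(\beta^j),\qquad
  \int_0^1(1-s)R_j(K(s))\,ds=O(\beta^{j-1}).
  \label{eq:moments}
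\end{gather}
\end{lemma}

\begin{proof}
The first bound follows from $|P_j|\le1$.
Integrating by parts $j$ times and using \eqref{eq:P} yields
\[
  R_j(1)=\frac{\theta^{j+1}}{j!}\int_0^1e^{-\theta s}s^j(1-s)^j\,ds>0.
\]
Thus $\kappa_j$ is a positive continuous function of $\theta$.
It tends to $j!/(2j+1)!$ as $\theta\to0$ and to $1$ as $\theta\to\infty$, which proves \eqref{eq:kappa}.

If $\theta\ge1$, then $\beta\asymp1$ and \eqref{eq:moments} is immediate.
Let $\theta\le1$, so that $\beta\asymp\theta$ and
\[
  R_j(\tau)=\theta Q_j(\tau)-\theta^2\int_0^\tau Q_j(s)\,ds+O(\theta^3).
\]
Both estimates for $j=1$, and the second estimate for $j=2$, follow from $|R_j|\le\beta$.
The functions
\[
  Q_2(\tau)=\frac12\frac{d}{d\tau}(\tau^2-\tau)^2,\qquad
  \int_0^\tau Q_3(s)\,ds=\frac16\frac{d}{d\tau}(\tau^2-\tau)^3
\]
are odd about $1/2$, and hence their compositions with $K$ have zero integral over $[0,1]$.
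Together with \eqref{eq:K}, this proves the first estimate for $j=2,3$.
Finally, $Q_3\circ K$ is even about $1/2$, and thus
\[
  \int_0^1(1-s)Q_3(K(s))\,ds=\frac12\int_0^1Q_3(K(s))\,ds=0.
\]
This proves the second estimate for $j=3$.
\end{proof}

\subsection{Error dynamics}

From here on, a state or error variable without an argument is evaluated at an integer time $n$, and a superscript $+$ denotes its value at $n+1$.
The following quantities are used only in the analysis.
Let $\lambda_0\isdef1/\beta$ and, for $j=1,2,3$,
\[
  \lambda_j\isdef\kappa_j\delta_j\beta^{j-1},\qquad \mu_j\isdef\lambda_j/\lambda_{j-1}.
\]
By \eqref{eq:kappa},
\begin{align}
  \lambda_1\asymp\eps,\qquad\lambda_2\asymp\eps^3\beta,\qquad\lambda_3\asymp\eps^6\beta^2,\qquad\mu_j\asymp\eps^j\beta.
  \label{eq:scales}
\end{align}
In particular, $\lambda_3\le\lambda_2\le\lambda_1\le1$ and $\mu_3\le\mu_2\le\mu_1\le\beta$ for small $\eps$.
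Define
\[
  u_0\isdef\lambda_0y_0,\qquad u_j\isdef\lambda_j\sigma(y_j),\qquad v_j\isdef\lambda_j\eta_j/\delta_j,\qquad B\isdef|u_0|+\sum_{j=1}^3|v_j^+|.
\]
Note that $v_j=\kappa_j\beta^{j-1}\eta_j$.

Setting $t=1$ in \eqref{eq:omega} and solving \eqref{eq:eta} yields
\begin{align}
  u_0^+=(1-\beta)u_0-\beta\sum_{j=1}^3v_j^+,\qquad
  v_j^+=\tfrac12v_j+\tfrac12\lambda_j\bar\sigma_j,
  \label{eq:uv}
\end{align}
where $\bar\sigma_j$ is a weighted average of $\sigma(y_j(n+t))$ over $t\in[0,1/2]$.
On this interval, $\phi(n+t)=y_1+t\beta u_0$, and thus
\begin{align}
  \lambda_1\bar\sigma_1=u_1+O(\mu_1|u_0|).
  \label{eq:bar1}
\end{align}
Next, integrate \eqref{eq:omega} over $[0,1]$ with the weights $1$ and $1-t$.
Since $\tau(t)=0$ for $t\le1-\eps$, it follows from \eqref{eq:moments} that
\begin{align}
  y_1^+=y_1+\beta\big(u_0+O(\eps B)\big),\qquad
  \int_0^1\phi(n+t)\,dt=y_1+O(B).
  \label{eq:y1}
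\end{align}
Since $|R_j|\le\beta$, the excursion $D\isdef\max_{t\in[0,1]}|\phi(n+t)-y_1|$ satisfies
\begin{align}
  D\le\beta\Big(|u_0|+\sum_{j=1}^3|\eta_j^+|\Big),\qquad\text{and hence}\qquad \beta D=O(B).
  \label{eq:D}
\end{align}
Equations \eqref{eq:uv}--\eqref{eq:D} hold along every solution, with no restriction on the roll angle.

Define the errors
\[
  e_j\isdef u_j+\dots+u_3\quad(j=0,1,2,3),\qquad w_j\isdef v_j-u_j\quad(j=1,2,3).
\]
Let $N$ be the largest of their seven magnitudes, and set $e_4\isdef0$.
Then $u_j=e_j-e_{j+1}=O(N)$.
Call the period $[n,n+1]$ \emph{settled} if
\[
  |y_1|\le\sqrt\eps,\qquad|u_0|\le\sqrt\eps,\qquad|\eta_j|\le2\delta_j\ \ (j=1,2,3),\qquad\max_{t\in[0,1]}|\dot z_2(n+t)|\le\eps\beta.
\]
No bound is imposed on $y_2$ or $y_3$.

\begin{lemma}\label{lem:period}
In a settled period, for $j=1,2,3$,
\begin{align}
  w_j^+&=\tfrac12w_j+O(\eps N),
  \label{eq:w}\\
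  e_0^+&=(1-\beta)e_0+\beta\big(-\tfrac12(w_1+w_2+w_3)+O(\eps N)\big),
  \label{eq:e0}\\
  \lambda_j(y_j^+-y_j)&=\mu_j\big(\lambda_{j-1}y_{j-1}+O(\eps N)\big).
  \label{eq:yj}
\end{align}
If, in addition, $|y_i|\le1/2$ and $|y_i^+|\le1/2$ for $1\le i\le j$, then
\begin{align}
  e_j^+=(1-\mu_j)e_j+\mu_j\big(e_{j-1}+O(\eps N)\big).
  \label{eq:ej}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:uv}, $|\eta_j^+|\le2\delta_j$.
Thus \eqref{eq:D} gives $D\le\beta/4$, so that $|\phi|\le1/2$ and \eqref{eq:chain} holds throughout the period.
Also, $u_1=\lambda_1y_1$.

If $|\phi|\le Y$ on $[n,n+t]$, where $t\le1$, then \eqref{eq:chain} gives
\begin{align}
  y_2(n+t)-y_2=O(Y),\qquad y_3(n+t)-y_3=ty_2+O(Y).
  \label{eq:inc}
\end{align}
Since $\sigma$ is $1$-Lipschitz and bounded by $1$, it follows from \eqref{eq:sat} that
\begin{align}
  \lambda_3\big(\sigma(y_3(n+t))-\sigma(y_3)\big)=O\big(\mu_3(|u_2|+\lambda_2Y)\big).
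  \label{eq:inc3}
\end{align}

On the first half of the period, take $Y=|y_1|+|u_0|=O(N/\lambda_1)$.
Then \eqref{eq:bar1}, \eqref{eq:inc}, and \eqref{eq:inc3} give $\lambda_j\bar\sigma_j=u_j+O(\mu_jN)$ for $j=1,2,3$, respectively.
Substituting into \eqref{eq:uv} yields
\begin{align}
  v_j^+=u_j+\tfrac12w_j+O(\mu_jN),\qquad\text{and hence}\qquad B=O(N).
  \label{eq:vplus}
\end{align}

We now prove \eqref{eq:yj}.
For $j=1$, it is the first equation in \eqref{eq:y1} multiplied by $\lambda_1$.
For $j=2$, note that $y_1^2\le\eps$ and $D^2\le\beta$.
Therefore, for $t\in[0,1]$,
\begin{align*}
  \dot y_2(n+t)-\phi(n+t)
  &=O\big((|y_1|+D)^3+\eps\beta(|y_1|+D)\big)\\
  &=O(\eps|y_1|+\beta D)=O(N).
\end{align*}
The second equation in \eqref{eq:y1} gives $y_2^+-y_2=y_1+O(N)$, and multiplying by $\lambda_2=\mu_2\lambda_1$ proves this case.
For $j=3$, take $t=1$ and $Y=|y_1|+D$ in \eqref{eq:inc}.
The claim follows since
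\begin{align}
  \lambda_2Y=O\big(\eps^3\beta\,(N/\eps+N/\beta)\big)=O(\eps N).
  \label{eq:Y}
\end{align}

Using \eqref{eq:yj} for $j=1,2$, and \eqref{eq:inc3}, \eqref{eq:Y} for $j=3$, we obtain
\begin{align}
  u_j^+-u_j=O(\mu_jN),\qquad j=1,2,3.
  \label{eq:du}
\end{align}
Equation \eqref{eq:w} follows from \eqref{eq:vplus} and \eqref{eq:du}.
Since $\mu_j=O(\eps\beta)$, equation \eqref{eq:e0} follows from \eqref{eq:uv}, \eqref{eq:vplus}, and \eqref{eq:du}.

Under the additional hypothesis, \eqref{eq:yj} reads $u_j^+-u_j=\mu_j(e_{j-1}-e_j+O(\eps N))$.
By \eqref{eq:scales} and \eqref{eq:du}, $e_{j+1}^+-e_{j+1}=O(\eps\mu_jN)$.
Adding these two equations yields \eqref{eq:ej}.
\end{proof}

\subsection{Stability Analysis}

\begin{theorem}\label{thm:main}
There exists $\eps_0>0$ such that, for each $\eps\in(0,\eps_0]$, there exists $c>0$ with the following property.
For all $m>0$ and $J>0$, the equilibrium
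\[
  x=0,\qquad\eta=(\ln(mg),0,0,0)
\]
of the system \eqref{eq:plant} with the controller \eqref{eq:F}, \eqref{eq:M}, \eqref{eq:eta} is uniformly globally asymptotically stable on $\R^{10}$ and locally exponentially stable, and
\[
  \alpha(J)\ge\frac{c}{1+J}.
\]
Furthermore, $F>0$ along every solution.
\end{theorem}

\begin{proof}
Positivity of $F$ follows from \eqref{eq:F}.
Since $\dot\eta_0$ is bounded, $F$ is bounded on bounded time intervals.
The states $\eta_1,\eta_2,\eta_3$ are bounded, and $\omega$ obeys a linear equation driven by them.
Hence every solution exists for all future time.

Below, \emph{eventually} means for all sufficiently large $n$, where the threshold may depend on the solution and on all parameters.
We use two facts about scalar sequences, with a constant $\mu\in(0,1]$.
\begin{itemize}
\item[(F1)] If $p^+=(1-\mu)p+\mu d$ eventually, then $\limsup|p|\le\limsup|d|$.
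\item[(F2)] If $p^+=p-\mu(\sigma(p)+d)$ and $|d|\le\gamma$ eventually, where $0<\gamma\le1/4$, then $|p|\le2\gamma$ eventually.
\end{itemize}
Fact (F1) follows by summing a geometric series.
For (F2), note that $|p^+|\le G(|p|)$, where $G(s)\isdef s-\mu\sigma(s)+\mu\gamma$.
The function $G$ is nondecreasing and satisfies $G(s)\le s-\mu\gamma$ for $s\ge2\gamma$.
Thus $|p|$ enters $[0,2\gamma]$ and stays there.

\emph{Step 1: all late periods are settled.}
By \eqref{eq:uv} and (F1), eventually $|\eta_j|\le2\delta_j$ for $j=1,2,3$.
Thus $v_1^+=O(\eps)$ and $v_2^+,v_3^+=O(\eps^3)$.
Applying (F1) to $u_0$ shows that eventually $u_0=O(\eps)$ and $B=O(\eps)$.
Then \eqref{eq:y1} gives $u_1^+-u_1=O(\eps^2)$, while \eqref{eq:uv} and \eqref{eq:bar1} give $v_1^+=u_1+\frac12w_1+O(\eps^2)$.
Hence $w_1^+=\frac12w_1+O(\eps^2)$, and eventually $v_1^+=u_1+O(\eps^2)$.

Let $p\isdef y_1+u_0$.
By \eqref{eq:uv} and \eqref{eq:y1}, eventually
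\[
  p^+=p-\beta\big(u_1+O(\eps^2)\big)=p-\mu_1\big(\sigma(p)+O(\eps)\big).
\]
By (F2), eventually $y_1=O(\eps)$, and \eqref{eq:D} gives $D=O(\eps)$.
Thus $|\phi(t)|\le1/2$ for all large $t$.
Lemma~\ref{lem:alt} now implies that $z(t)\to0$ and $\dot z_2(t)\to0$.
Consequently, every sufficiently late period is settled.

\emph{Step 2: convergence.}
Let $\bar N\isdef\limsup N$, which is finite because all $u_j$ and $v_j$ are bounded.
Apply (F1) successively to \eqref{eq:w}, to \eqref{eq:e0}, and to \eqref{eq:ej} with $j=1$.
This shows that the upper limits of $|w_1|,|w_2|,|w_3|,|e_0|,|e_1|$ are $O(\eps\bar N)$.

Let $j\in\{2,3\}$, and suppose that, for $1\le i<j$, eventually $|y_i|\le1/2$ and $\limsup|e_i|=O(\eps\bar N)$.
For $i\ge j$, the bound $|\sigma|\le1$ gives $e_i=O(\lambda_j)$.
Hence $\bar N\le O(\eps\bar N)+O(\lambda_j)$, and therefore $\bar N=O(\lambda_j)$.
It follows that eventually $N=O(\lambda_j)$ and $e_{j-1}=O(\eps\lambda_j)$.
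Since also $e_{j+1}=O(\eps\lambda_j)$,
\[
  \lambda_{j-1}y_{j-1}=u_{j-1}=e_{j-1}-u_j-e_{j+1}=-\lambda_j\big(\sigma(y_j)+O(\eps)\big).
\]
Substituting into \eqref{eq:yj} yields
\[
  y_j^+=y_j-\mu_j\big(\sigma(y_j)+O(\eps)\big).
\]
By (F2), eventually $|y_j|\le1/2$.
Then \eqref{eq:ej} applies, and (F1) gives $\limsup|e_j|=O(\eps\bar N)$.

Applying this argument for $j=2$ and then for $j=3$ gives $\bar N=O(\eps\bar N)$, and hence $\bar N=0$.
The complete state thus converges to the equilibrium at integer times.
By continuous dependence over one period, it converges as $t\to\infty$.

\emph{Step 3: exponential stability.}
There is a neighborhood of the equilibrium such that every period starting in it is settled and satisfies $|y_i|,|y_i^+|\le1/2$ for $i=1,2,3$.
In this neighborhood, the seven errors are an invertible linear function of the horizontal state $(y_0,\dots,y_3,\eta_1,\eta_2,\eta_3)$.
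Consider the norm
\[
  W\isdef\max\big\{24|w_1|,\,24|w_2|,\,24|w_3|,\,8|e_0|,\,4|e_1|,\,2|e_2|,\,|e_3|\big\}\ge N.
\]
By \eqref{eq:w}, \eqref{eq:e0}, and \eqref{eq:ej}, each entry of $W^+$ is at most
\[
  (1-\mu)W+\mu\big(\tfrac12+O(\eps)\big)W
\]
for some $\mu\in\{1,\beta,\mu_1,\mu_2,\mu_3\}$.
Therefore,
\begin{align}
  W^+\le(1-\mu_3/4)\,W.
  \label{eq:contract}
\end{align}

Near the equilibrium, $z$ evolves by \eqref{eq:z} independently of the horizontal state, so $\Pi(\theta)$ is block triangular.
By Lemma~\ref{lem:alt}, the altitude block has spectral radius $e^{-\alpha_0}$, where $\alpha_0>0$ is an absolute constant.
By \eqref{eq:contract}, the horizontal block has spectral radius at most $1-\mu_3/4$.
Hence $\alpha(J)\ge\min\{\alpha_0,\mu_3/4\}$.
Since $\mu_3\asymp\eps^3\beta$ and $\beta\ge1/(1+J)$, the rate bound follows.

Finally, by periodicity, it suffices to consider initial times in $[0,1]$.
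By Step 2, continuous dependence, and compactness, the solutions starting in any compact set are uniformly bounded and converge uniformly to the equilibrium.
This proves uniform global asymptotic stability.
\end{proof}

\begin{remark}
The linearized horizontal loop is a smooth linear periodic state-feedback controller of order three that exponentially stabilizes $y^{(4)}=\theta M$ for every $\theta\in(0,\infty)$.
The root-locus argument in the proof of Theorem~\ref{thm:ti} shows that no linear time-invariant controller of finite order does so.
\end{remark}

\begin{remark}
Exponential stability implies that, for initial states near the equilibrium, sufficiently small persistent disturbances cause proportionally small ultimate deviations of both $x$ and $\eta$ \cite[Lemma 9.2]{khalil2002}.
The admissible size depends on the vehicle.
The global claim uses $\phi\in\R$, as in \cite{portella2024}.
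If the roll angle is instead a point on the circle, then global stabilization by continuous feedback meets the usual topological obstruction \cite{bhat2000}.
\end{remark}

\section{Lower Bounds}
\label{sec:lower}

This section shows that the time variation, the order of the decay rate, and the sign assumption in Theorem~\ref{thm:main} are all unavoidable within the class \eqref{eq:class}.
Throughout, $m$ is fixed, the order $q$ is arbitrary, and the controller need only be defined near the hover equilibrium.
Constants may now depend on the controller and on $m$.

\subsection{Time-invariant controllers}

A root-locus argument shows that an exponentially stable hover equilibrium of a time-invariant closed loop becomes unstable as $J$ increases.
This alone does not rule out regulation, since an adaptive controller could move to another equilibrium with a higher gain.
To close this gap, we use the Hopf bifurcation theorem for a nonzero crossing number \cite{chow1978}, \cite[Theorem 3.2]{wu1998}, in the following form.

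\begin{quote}
Let $f(\xi,\theta)$ be smooth near $(0,\theta_*)$, with $f(0,\theta)=0$ and $A(\theta)\isdef\partial_\xi f(0,\theta)$.
Suppose that $A(\theta_*)$ is nonsingular, that $A(\theta)$ has no imaginary eigenvalues for $\theta\ne\theta_*$ near $\theta_*$, and that the number of eigenvalues with positive real part, counted with multiplicity, differs on the two sides of $\theta_*$.
Then there exist $\theta_n\to\theta_*$ and nonconstant periodic solutions of $\dot\xi=f(\xi,\theta_n)$ that converge uniformly to $0$.
\end{quote}
No simplicity, transversality, or nonresonance condition is required.

\begin{theorem}\label{thm:ti}
Consider a time-invariant controller \eqref{eq:class} with a hover equilibrium that is exponentially stable for one inertia $J_0$.
Then there exist $J_*\in(J_0,\infty)$, inertias $J_n\to J_*$, and periodic closed-loop solutions with inertia $J_n$ that converge uniformly to the equilibrium and have nonconstant position.

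Consequently, if a time-invariant controller yields $(r_1,r_2)\to0$ for every $J>0$ and every initial state $(x,\eta)$ in its domain, then none of its hover equilibria is exponentially stable for any $J$.
\end{theorem}

\begin{proof}
Let $A(\theta)\isdef A_0+\theta bh^{\rm T}$ and $\theta_0\isdef J_0^{-1}$.
Since $\theta$ enters only one row,
\[
  \det(sI-A(\theta))=a_0(s)-\theta a_1(s)
\]
for polynomials $a_0,a_1$.
At $\theta=0$, the linearization contains the closed subsystem $\ddot r_1=-g\phi$, $\ddot\phi=0$.
Hence $a_0(s)=s^\nu a_2(s)$ with $\nu\ge4$ and $a_2(0)\ne0$.
Since $A(\theta_0)$ is Hurwitz, $a_1(0)\ne0$.
It follows that $A(\theta)$ is nonsingular for every $\theta>0$.

As $\theta\to0^+$,
\[
  \theta^{-1}\det\big(\theta^{1/\nu}\zeta I-A(\theta)\big)\to a_2(0)\zeta^\nu-a_1(0)
\]
locally uniformly in $\zeta$.
The limit has $\nu\ge4$ roots equally spaced on a circle about the origin, and thus one of them has positive real part.
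By Rouch\'e's theorem, $A(\theta)$ has an eigenvalue with positive real part for all small $\theta>0$.

If $A(\theta)$ has an imaginary eigenvalue, then $\det(A(\theta)\otimes I+I\otimes A(\theta))=0$.
This polynomial in $\theta$ is nonzero at $\theta_0$, and thus has finitely many roots.
Between these roots, the number of eigenvalues with positive real part is constant.
This number is positive near $0$ and is zero near $\theta_0$, so it changes at some $\theta_*\in(0,\theta_0)$.
The Hopf theorem provides the periodic solutions, with $J_*=\theta_*^{-1}$.

Suppose that the position is constant along one of them.
Then $F\sin\phi=0$ and $F\cos\phi=mg$, so $\phi$ is constant and $M\equiv0$.
The same periodic function is then a solution for the inertia $J_0$.
For large $n$, it lies in the region of attraction of the equilibrium for $J_0$, which is impossible because it is nonconstant.
Discarding finitely many $n$ proves the first claim.
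The second follows since a nonconstant periodic position does not converge.
\end{proof}

\begin{remark}
Theorem~\ref{thm:ti} applies to every smooth time-invariant finite-order modification of the controller in \cite{portella2024}, including those with leakage, filters, or additional estimates.
It concerns the stability of the complete state.
It does not exclude exponential convergence of $x$ alone, or guarantees that are conditional on excitation, as in \cite{thapa2026}.
\end{remark}

\subsection{Decay rate}

\begin{theorem}\label{thm:rate}
For every controller \eqref{eq:class} and each of its hover equilibria, there exists $C>0$ such that $\alpha(J)\le C/J$ for all sufficiently large $J$.
\end{theorem}

\begin{proof}
The matrix $\Pi(\theta)$ is an entire function of $\theta$.
By \eqref{eq:lin}, $b^{\rm T}\Pi(0)=b^{\rm T}$, and thus $1$ is an eigenvalue of $\Pi(0)$, with some algebraic multiplicity $\nu$.
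Let $\Gamma$ be a circle that separates it from the other eigenvalues.
For small $|\theta|$, the mean of the $\nu$ eigenvalues of $\Pi(\theta)$ inside $\Gamma$ is
\[
  \frac1{2\pi i\nu}\operatorname{tr}\oint_\Gamma s\,(sI-\Pi(\theta))^{-1}\,ds.
\]
This function is holomorphic near $\theta=0$ and equals $1$ there.
Hence $\operatorname{spr}\Pi(\theta)\ge1-C_1|\theta|$ for some $C_1$ and all small $|\theta|$.
Taking logarithms proves the claim.
\end{proof}

\subsection{Unknown sign}

We now allow $\theta<0$, which corresponds to interchanging the two rotor commands.
Nussbaum gains can provide convergence when the sign of an input gain is unknown \cite{nussbaum1983}.
The next result shows that exponential stability of a fixed hover equilibrium is not attainable in this setting.

\begin{theorem}\label{thm:sign}
Suppose that a hover equilibrium of a controller \eqref{eq:class} is Lyapunov stable for all real $\theta$ of sufficiently large magnitude.
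Then $1$ is an eigenvalue of $\Pi(\theta)$ for every $\theta$.
In particular, the equilibrium is not exponentially stable for any $\theta$.
\end{theorem}

\begin{proof}
Define the entire function $\Delta(\theta)\isdef\det(I-\Pi(\theta))$.
Gr\"onwall's inequality gives $|\Delta(\theta)|\le e^{C_1(1+|\theta|)}$.
Lyapunov stability implies that $\operatorname{spr}\Pi(\theta)\le1$.
Hence $L\isdef\sup_{\theta\in\R}|\Delta(\theta)|$ is finite.

Let $\theta=i\vartheta$, where $\vartheta$ is real and $|\vartheta|\ge1$.
Split a complex solution of \eqref{eq:lin} into its $\omega$-component $\xi_1$ and the remainder $\xi_2$.
Then $\dot\xi_1=i\vartheta(h_1\xi_1+h_2^{\rm T}\xi_2)$, and the equation for $\xi_2$ does not contain $\vartheta$.
Consider the function
\[
  E\isdef|\xi_1|^2/|\vartheta|+\|\xi_2\|^2.
\]
Since $h_1(t)$ is real, it does not contribute to $\dot E$, and thus
\[
  \dot E\le C_2\big(|\xi_1|\,\|\xi_2\|+\|\xi_2\|^2\big)\le2C_2\sqrt{|\vartheta|}\,E.
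\]
It follows that $|\Delta(i\vartheta)|\le e^{C_3\sqrt{|\vartheta|}}$.

For each $\delta>0$, the function $\Delta(\theta)e^{i\delta\theta}$ is therefore of exponential type and is bounded on the real axis and on the positive imaginary axis.
By the Phragm\'en--Lindel\"of principle \cite[Section 5.6]{titchmarsh1939}, it is bounded in both upper quadrants.
A bounded holomorphic function in a half-plane is bounded by the supremum of its boundary values, which here is $L$.
Letting $\delta\to0$ gives $|\Delta|\le L$ in the upper half-plane.
The same bound holds in the lower half-plane because $\Delta(\bar\theta)=\overline{\Delta(\theta)}$.
By Liouville's theorem, $\Delta$ is constant.
Since $b^{\rm T}\Pi(0)=b^{\rm T}$, this constant is $\Delta(0)=0$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Positivity of the mass and the inertia is enough information to make a hover equilibrium of a bicopter globally asymptotically stable and locally exponentially stable with one smooth periodic controller.
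The controller keeps the thrust positive and does not estimate the inertia.
No smooth time-invariant controller of finite order achieves the same objective.
Among smooth periodic controllers, the decay rate has optimal order for large inertia, and the sign of the moment gain must be known.

The construction is an existence result for set-point regulation.
The threshold $\eps_0$ has not been evaluated numerically, and limits on the individual rotor forces are not enforced.
Open questions include the extension to accelerating references and to a spatial multicopter, and whether a nonsmooth time-invariant controller can avoid the obstruction of Theorem~\ref{thm:ti}.

\begin{thebibliography}{99}

\bibitem{teel1996}
A. R. Teel, ``A nonlinear small gain theorem for the analysis of control systems with saturation,'' \emph{IEEE Trans. Autom. Control}, vol. 41, pp. 1256--1270, 1996.

\bibitem{marconi2000}
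L. Marconi and A. Isidori, ``Robust global stabilization of a class of uncertain feedforward nonlinear systems,'' \emph{Syst. Control Lett.}, vol. 41, pp. 281--290, 2000.

\bibitem{roza2014}
A. Roza and M. Maggiore, ``A class of position controllers for underactuated VTOL vehicles,'' \emph{IEEE Trans. Autom. Control}, vol. 59, pp. 2580--2585, 2014.

\bibitem{harandi2026}
M. R. J. Harandi, ``Adaptive interconnection and damping assignment for a class of UAVs,'' arXiv:2612.40033.

\bibitem{thapa2026}
S. Thapa and H. Bai, ``Concurrent learning-based inertial parameter estimation and control of quadrotors,'' arXiv:2611.11555, 2026.

\bibitem{portella2024}
J. M. Portella Delgado and A. Goel, ``Singularity-free backstepping-based adaptive control of a bicopter with unknown mass and inertia,'' arXiv:2409.13081, 2024.

\bibitem{khargonekar1985}
P. P. Khargonekar, K. Poolla, and A. Tannenbaum, ``Robust control of linear time-invariant plants using periodic compensation,'' \emph{IEEE Trans. Autom. Control}, vol. 30, pp. 1088--1096, 1985.

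\bibitem{kabamba1987}
P. T. Kabamba, ``Control of linear systems using generalized sampled-data hold functions,'' \emph{IEEE Trans. Autom. Control}, vol. 32, pp. 772--783, 1987.

\bibitem{yang1994}
C. Yang and P. T. Kabamba, ``Multi-channel output gain margin improvement using generalized sampled-data hold functions,'' \emph{IEEE Trans. Autom. Control}, vol. 39, pp. 657--661, 1994.

\bibitem{miller2003}
D. E. Miller, ``A new approach to model reference adaptive control,'' \emph{IEEE Trans. Autom. Control}, vol. 48, pp. 743--757, 2003.

\bibitem{teel1992}
A. R. Teel, ``Global stabilization and restricted tracking for multiple integrators with bounded controls,'' \emph{Syst. Control Lett.}, vol. 18, pp. 165--171, 1992.

\bibitem{khalil2002}
H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\bibitem{trailer2026}
``Adaptive control of a unicycle tractor-trailer with unknown hitch length in polar coordinates,'' arXiv:2612.12266, 2026.

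\bibitem{bhat2000}
S. P. Bhat and D. S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Syst. Control Lett.}, vol. 39, pp. 63--70, 2000.

\bibitem{chow1978}
S.-N. Chow, J. Mallet-Paret, and J. A. Yorke, ``Global Hopf bifurcation from a multiple eigenvalue,'' \emph{Nonlinear Anal.}, vol. 2, pp. 753--763, 1978.

\bibitem{wu1998}
J. Wu, ``Symmetric functional differential equations and neural networks with memory,'' \emph{Trans. Amer. Math. Soc.}, vol. 350, pp. 4799--4838, 1998.

\bibitem{nussbaum1983}
R. D. Nussbaum, ``Some remarks on a conjecture in parameter adaptive control,'' \emph{Syst. Control Lett.}, vol. 3, pp. 243--246, 1983.

\bibitem{titchmarsh1939}
E. C. Titchmarsh, \emph{The Theory of Functions}, 2nd ed. Oxford University Press, 1939.

\end{thebibliography}

\end{document}
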